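\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}

\title{\bf Closed-form point estimators for finite mixtures of analytic exponential families: a Galois criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study closed-form estimation for finite mixtures of a continuous exponential family with an analytic sufficient statistic. We estimate the natural parameters of $k$ components by rational operations on sample averages, comparisons, and one equation of degree $k$, without normalizing constants. The estimators are consistent and asymptotically normal at every mixture whose representation is unique even among complex parameters, and almost every mixture has this property. For models with free weights and linear constraints that keep the property almost everywhere, estimators by radicals exist if and only if the label-switching group is solvable. Without constraints, this means $k\leqslant4$. The negative half covers arbitrary averages fixed in advance, and every formula in radicals, logarithms and meromorphic functions that is regular at the limit of these averages. We also prove the conjecture that $3k$ moments rationally identify a generic mixture of $k$ gamma or $k$ inverse Gaussian distributions.
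\end{abstract}

\section{Introduction}

This work sets out to decide when closed-form estimators exist for the parameters of a mixture density
\begin{align}\label{mix}
f(x;\bm\pi,\bm\theta)=\sum_{i=1}^k\pi_i\,\frac{h(x)\exp\{\theta_i^\top s(x)\}}{M(\theta_i)},\quad x\in\R^d,
\end{align}
where $k$, $h\geqslant0$ and $s=(s_1,\ldots,s_p)^\top$ are known and $M(\theta)=\int h\exp(\theta^\top s)\,{\rm d}x$. The weights $\pi_i$ are positive with sum 1, and $\theta_1,\ldots,\theta_k$ are distinct points in the interior $\Theta$ of the convex set $\{M<\infty\}\subset\R^p$. We assume throughout that
\begin{itemize}
\item[(A)] on some open ball $B\subset\R^d$, $h$ is bounded below by a positive constant, $s$ is real analytic, and $1,s_1,\ldots,s_p$ are linearly independent.
\end{itemize}
Neither $M$ nor any moment needs to be explicit.

The question comes from the weighted exponential family of \cite{VNS}. In that family, a known monotone generator $T$ takes the observation to a variable $Z=T(X)$ with density
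\begin{align}\label{weighted}
\frac{\sigma(1+\delta z)}{\sigma+\delta}\,g_{\mu,\mu\sigma}(z)
=\frac{\sigma}{\sigma+\delta}\,g_{\mu,\mu\sigma}(z)+\frac{\delta}{\sigma+\delta}\,g_{\mu+1,\mu\sigma}(z),\quad z>0,
\end{align}
where $\delta\in\{0,1\}$ and $g_{a,b}$ is the gamma density with shape $a$ and rate $b$. For $\delta=1$ this is a mixture with tied parameters, and their estimators need only sample averages and one square root. Mixtures are usually fitted by iteration, so one may ask how much of this is due to the ties and how much to the gamma kernel.

We find that the kernel plays almost no role. For every family satisfying (A), the $\theta_i$ can be estimated from sample averages by solving one polynomial equation of degree $k$ (Theorem \ref{thm:asym}). This holds at every \emph{rigid} mixture, meaning one that has no second representation with at most $k$ terms, even with complex parameters. The ties act through the group of relabelings that preserve them. If the weights are free, the ties are linear in $\bm\theta$, and almost every mixture of the model is rigid, then closed-form estimators of $\bm\theta$, in the sense of Definition \ref{def:formula}, exist exactly when this group is solvable (Theorem \ref{thm:galois}). In particular, they exist for unconstrained mixtures exactly when $k\leqslant4$.

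Table \ref{tab} lists some families satisfying (A). Its last two columns are justified in Section \ref{sec:model}.

\begin{table}[ht]
\caption{Some exponential families, with mixtures known to be rigid.}\label{tab}
\vspace*{0.15cm}
\centering\small
\begin{tabular}{llll}
\hline
Distribution & Statistic $s$ & Group $\Lambda$ & Rigid mixtures\\
\hline
Weighted family \eqref{weighted}, gamma & $(\log z,-z)$ & $\Z\times\{0\}$ & all\\
Normal on $\R^d$ & $(x_i,\,x_ix_j)_{i\leqslant j}$ & $\{0\}$ & all\\
Exponential-polynomial & polynomials & $\{0\}$ & all\\
Inverse Gaussian & $(-x,-1/x)$ & $\{0\}$ & all\\
Generalized inverse Gaussian & $(\log x,-x,-1/x)$ & $\Z\times\{0\}^2$ & all\\
Von Mises & $(\cos x,\sin x)$ & $\{0\}$ & all\\
Beta & $(\log x,\log(1-x))$ & $\Z^2$ & $\theta_i-\theta_j\notin\Z^2$, $i\ne j$\\
\hline
\end{tabular}
\end{table}

Several methods give closed-form estimators for a single distribution. \cite{YeChen}, \cite{KimJang} and \cite{VNS} use the likelihood equations of a transformed model. Score matching \citep{Hyv} and Stein's method of moments \citep{Ebner} rest on the same integration by parts. For mixtures, \cite{Xiong} place closed-form steps inside the EM iteration, and \cite{MH} avoid normalizing constants by a numerical optimization.

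The algebraic approach to mixtures goes back to \cite{Pearson}. \cite{Lindsay} reduced one-parameter families with a quadratic variance function to an equation of degree $k$, and \cite{BS} treated families whose moments are polynomials in the parameters. The closest results to ours show that $3k+2$ moments rationally identify a generic mixture of $k$ normal \citep{LAR}, gamma or inverse Gaussian distributions \citep{HRSY}. These works rely on polynomial moments, which we do not assume. For the last two families, \cite{HSY} conjectured that $3k$ moments are enough, and we prove this in Theorem \ref{thm:3k}. On the negative side, \cite{ADS} showed that maximum likelihood estimates for normal mixtures are transcendental, which is a statement about one estimator.

We borrow two main ideas. Recovering a function from a linear differential equation that it satisfies is a known device in moment problems and computer algebra \citep{Batenkov,GKP}. Our impossibility proof adapts Arnold's topological proof of the Abel--Ruffini theorem, as developed by \cite{Khov}.

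Section \ref{sec:model} introduces constrained mixtures and rigidity. Sections \ref{sec:est} and \ref{sec:asym} construct the estimators and give their asymptotic behavior. The Galois criterion is proved in Section \ref{sec:galois}. Section \ref{sec:explicit} gives explicit formulas for weighted and normal mixtures with distinct rates or variances, and settles the conjecture on $3k$ moments.

\section{Mixtures with linear constraints}\label{sec:model}

Let $V\subset(\R^p)^k$ be an affine subspace containing a point of $\Theta^k$ with distinct components. The \emph{model} $V$ consists of the mixtures \eqref{mix} with $\bm\theta\in V$ and free weights. ``Almost every'' and ``null'' refer to Lebesgue measure on this set of pairs $(\bm\pi,\bm\theta)$. The symmetric group $S_k$ permutes the components, and the \emph{label-switching group} of the model is
\[
G_V=\{\tau\in S_k:\ \tau V=V\}.
\]
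It acts faithfully on $V$, because $V$ has a point with distinct components.

The unconstrained model has $G_V=S_k$, and so do gamma mixtures with a common rate. Normal mixtures made of $l$ pairs of components, each pair symmetric about the origin, have the wreath product $G_V=S_2\wr S_l$. Lindley-type gamma mixtures, where $\theta_i=(\mu+j_i,\lambda)$ with known distinct offsets $j_i$, have trivial group for every $k$. The density \eqref{weighted} with $\delta=1$ belongs to such a model.

For $\eta\in\C^p$, write $e_\eta=\exp(\eta^\top s)$. On $B$ we have
\begin{align}\label{u}
u\equiv\frac fh=\sum_{i=1}^kc_ie_{\theta_i},\quad c_i=\frac{\pi_i}{M(\theta_i)}.
\end{align}
The mixture is \emph{rigid} if, up to order, \eqref{u} is the only expression of $u$ on $B$ as a combination of at most $k$ distinct functions $e_\eta$, $\eta\in\C^p$, with nonzero complex coefficients. The $e_{\theta_i}$ of a rigid mixture are linearly independent, since a relation could be used to perturb the $c_i$.

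Inside the field of quotients of analytic functions on $B$, let $F$ be the subfield generated over $\C$ by the partial derivatives of $s$ of positive order. Define the additive group $\Lambda=\{\eta\in\C^p:e_\eta\in F\}$.

\begin{lemma}\label{lem:rigid}
The group $\Lambda$ is countable, and a mixture with $\theta_i-\theta_j\notin\Lambda$ for all $i\ne j$ is rigid. In particular, almost every unconstrained mixture is rigid.
\end{lemma}

\begin{proof}
By Theorem 3 of \cite{Ax}, if analytic functions $y_1,\ldots,y_r$ on $B$ are linearly independent over $\mathbb Q$ modulo constants, then the $y_l$ and $\exp(y_l)$ generate a field of transcendence degree at least $r+1$ over $\C$. Let $F'\subset F$ be finitely generated over $\C$. Suppose that $e_{\eta_1},\ldots,e_{\eta_r}\in F'$, with the $\eta_l$ linearly independent over $\mathbb Q$. Taking $y_l=\eta_l^\top s$ gives $r<p+\operatorname{trdeg}F'$. Hence $\{\eta:e_\eta\in F'\}$ has finite rank and is countable. Since $F$ is a countable union of such fields, $\Lambda$ is countable.

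Next, functions $e_\eta$ from different cosets of $\Lambda$ are linearly independent over $F$. Otherwise, take a shortest relation and divide by its first term, to get $1+\sum_la_le_{\eta_l}=0$ with $0\ne a_l\in F$ and $\eta_l\notin\Lambda$. Each partial derivative of this identity is a shorter relation over $F$, so all its terms vanish. Thus $a_le_{\eta_l}$ is constant, and $\eta_l\in\Lambda$, a contradiction.

Two expressions of $u$ must therefore agree coset by coset. If the $\theta_i$ lie in $k$ different cosets, a second expression with at most $k$ terms has exactly one term $c'e_\eta$ in the coset of each $\theta_i$, and $c'e_\eta=c_ie_{\theta_i}$. By (A), $\eta=\theta_i$ and $c'=c_i$.
\end{proof}

In Table \ref{tab}, the elements of $F$ are rational functions of the observation, or of $\exp({\rm i}x)$ in the von Mises case, and this gives the listed groups. In all rows but the last, the functions $e_\eta$ in one coset are a fixed function times distinct integer powers of the observation. Hence all the $e_\eta$ are linearly independent over $\C$, and every mixture is rigid.

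\section{The new estimators}\label{sec:est}

Let $X_1,\ldots,X_n$ be a random sample from a variable $X$ with density \eqref{mix}. We use the generalized Wronskian criterion \citep{BD}: analytic functions $u_0,\ldots,u_r$ on $B$ are linearly dependent over $\C$ if and only if $\det(\partial^{\alpha_l}u_i)_{l,i=0}^r\equiv0$ for all multi-indices $\alpha_0,\ldots,\alpha_r$ of order at most $r$.

\subsection{Estimating equations of order $k$}

The function $b_\alpha(x;\eta)=\partial^\alpha e_\eta(x)/e_\eta(x)$ is a polynomial in $\eta$ and in the derivatives of $s$. For $\bm\eta=(\eta_1,\ldots,\eta_k)\in(\C^p)^k$ and a list $\bm\alpha=(\alpha_0,\ldots,\alpha_k)$ of multi-indices of order at most $k$, define the linear differential operator
\begin{align*}
L_{\bm\alpha,\bm\eta}\,u=\det\begin{pmatrix}
\partial^{\alpha_0}u&b_{\alpha_0}(x;\eta_1)&\cdots&b_{\alpha_0}(x;\eta_k)\\
\vdots&\vdots&&\vdots\\
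\partial^{\alpha_k}u&b_{\alpha_k}(x;\eta_1)&\cdots&b_{\alpha_k}(x;\eta_k)
\end{pmatrix}.
\end{align*}
By the criterion, $L_{\bm\alpha,\bm\eta}u\equiv0$ for all $\bm\alpha$ if and only if $u,e_{\eta_1},\ldots,e_{\eta_k}$ are linearly dependent. The criterion also shows that
\[
\Delta=\{\bm\eta:\ e_{\eta_1},\ldots,e_{\eta_k}\text{ are linearly dependent}\}
\]
is the common zero set of a family of polynomials in $\bm\eta$, so it is algebraic.

Take $\chi(x)=(\rho^2-\|x-x_0\|^2)_+^{k+1}$ with support inside $B$. For $\xi\in\R^d$, put
\begin{align}\label{Psi}
\Psi_{\bm\alpha,\xi}(x;\bm\eta)=\frac{1}{h(x)}\,L^*_{\bm\alpha,\bm\eta}\big[\chi(x)\exp(\xi^\top x)\big],\quad x\in B,
\end{align}
and $\Psi_{\bm\alpha,\xi}=0$ outside $B$. Here $(\sum a_\alpha\partial^\alpha)^*g=\sum(-\partial)^\alpha(a_\alpha g)$. Integration by parts gives
\begin{align}\label{EPsi}
\E[\Psi_{\bm\alpha,\xi}(X;\bm\eta)]=\int_B\chi(x)\exp(\xi^\top x)\,L_{\bm\alpha,\bm\eta}u(x)\,{\rm d}x.
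\end{align}
This vanishes at $\bm\eta=\bm\theta$, whatever the weights are. For $k=1$, \eqref{Psi} is of the first-order type that results from differentiating the likelihood of a transformed model. The next lemma, a dimension count in the manner of \cite{Sontag}, shows that finitely many $\xi$ are enough.

\begin{lemma}\label{lem:finite}
Let $J=3kp+k+1$. Almost every $(\xi_1,\ldots,\xi_J)\in(\R^d)^J$ has the following property. For every rigid mixture, the solutions $\bm\eta\notin\Delta$ of
\begin{align}\label{system}
\E[\Psi_{\bm\alpha,\xi_j}(X;\bm\eta)]=0\quad\text{for all }\bm\alpha\text{ and all }j\leqslant J
\end{align}
are exactly the $k!$ orderings of $(\theta_1,\ldots,\theta_k)$.
\end{lemma}

\begin{proof}
Regard $\omega=(\bm c,\bm\theta,\bm\eta)\in\R^k\times\R^{kp}\times\C^{kp}$ as a point of $\R^{J-1}$. Let $\Phi(\omega,\xi)$ be the sum over $\bm\alpha$ of the squared moduli of the integrals in \eqref{EPsi}. It is real analytic in $(\omega,\xi)$. By uniqueness of Laplace transforms and analyticity on $B$, $\Phi(\omega,\cdot)\equiv0$ if and only if $L_{\bm\alpha,\bm\eta}u\equiv0$ for all $\bm\alpha$.

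Suppose that $\Phi(\omega,\cdot)\not\equiv0$ but $\Phi(\omega,\xi_j)=0$ for every $j$. Each zero has finite order, so there are multi-indices $\beta_j$ with
\[
\partial_\xi^{\beta_j}\Phi(\omega,\xi_j)=0,\quad\nabla_\xi\partial_\xi^{\beta_j}\Phi(\omega,\xi_j)\ne0,\quad j=1,\ldots,J.
\]
For fixed $\beta_1,\ldots,\beta_J$, these conditions define a manifold of codimension $J$ in $\R^{J-1}\times\R^{dJ}$. Its dimension is $dJ-1$, so its projection to $\R^{dJ}$ is null. Choose $(\xi_1,\ldots,\xi_J)$ outside the countable union of these projections.

Then \eqref{system} holds if and only if $u,e_{\eta_1},\ldots,e_{\eta_k}$ are linearly dependent. For $\bm\eta\notin\Delta$, this says that $u$ is a combination of the $e_{\eta_i}$, and rigidity gives the conclusion.
\end{proof}

Fix such points $\xi_j$. Each $\Psi_{\bm\alpha,\xi_j}(x;\bm\eta)$ is a polynomial in $\bm\eta$. Collect all their coefficients in a vector $\bm Y(x)\in\R^q$, which is a bounded function of $x$, and set
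\begin{align}\label{Ybar}
\overline{\bm Y}=\frac1n\sum_{j=1}^n\bm Y(X_j).
\end{align}
The system \eqref{system} now reads $P(\bm\eta;\bm y)=0$, where $P$ is a fixed polynomial map and $\bm y=\E(\bm Y)$.

\subsection{Estimators of the natural parameters}\label{sub:theta}

The unordered set $\{\eta_1,\ldots,\eta_k\}$ is encoded by the polynomial
\[
C(z,t)=\prod_{i=1}^k(z-t^\top\eta_i),\quad z\in\C,\ t\in\C^p.
\]
Let $\gamma(\bm\eta)$ be the vector of its coefficients other than that of $z^k$.

\begin{lemma}\label{lem:elim}
There are polynomials $Q_1,\ldots,Q_L$ on $\C^q$ and rational maps $R_E$, $E\subset\{1,\ldots,L\}$, with the following property. For every rigid mixture, if $\bm y=\E(\bm Y)$ and $E=\{l:Q_l(\bm y)=0\}$, then the denominators of $R_E$ do not vanish at $\bm y$, and $R_E(\bm y)=\gamma(\bm\theta)$.
\end{lemma}

\begin{proof}
For $\bm y\in\C^q$, let $R(\bm y)=\gamma(\bm\eta)$ if the solutions $\bm\eta\notin\Delta$ of $P(\bm\eta;\bm y)=0$ form exactly one orbit of $S_k$, and let $R(\bm y)=0$ otherwise. This map is first-order definable in the field $\C$. Every such map is piecewise rational: $\C^q$ is a finite union of constructible sets, on each of which the map is a quotient of polynomials with nonvanishing denominators \citep[Section 3.2]{Marker}. Let the $Q_l$ be the polynomials that define these sets, and apply Lemma \ref{lem:finite}.
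\end{proof}

Define
\begin{align}\label{gammahat}
\widehat E=\{l:|Q_l(\overline{\bm Y})|\leqslant n^{-1/4}\},\qquad\widehat\gamma=R_{\widehat E}(\overline{\bm Y}),
\end{align}
and let $\widehat C(z,t)$ be the polynomial with coefficients $\widehat\gamma$. Let $t$ be the first of the vectors $(1,l,\ldots,l^{p-1})^\top$, $l=1,\ldots,pk^2$, for which the discriminant of $\widehat C(\cdot,t)$ exceeds $n^{-1/4}$ in modulus. If $\widehat z_1,\ldots,\widehat z_k$ are the roots of $\widehat C(\cdot,t)$, the new estimators are
\begin{align}\label{thetahat}
\widehat\theta_i=-\operatorname{Re}\frac{\nabla_t\widehat C(\widehat z_i,t)}{\partial_z\widehat C(\widehat z_i,t)},\quad i=1,\ldots,k.
\end{align}
Here and below, an estimator is given an arbitrary fixed value when one of its steps is undefined.

\subsection{Estimators of the weights}

The weights use two more passes through the data. For a list $\bm\alpha=(\alpha_1,\ldots,\alpha_k)$ of multi-indices of order less than $k$, let $W_{\bm\alpha}=\det(\partial^{\alpha_l}e_{\theta_i})_{l,i=1}^k$, with cofactors $W_{\bm\alpha}^{li}$. By \eqref{u} and Cramer's rule, $\sum_lW_{\bm\alpha}^{li}\partial^{\alpha_l}u=c_iW_{\bm\alpha}$. Hence the function
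\[
K_i(x;\bm\theta)=\frac1{h(x)}\sum_{\bm\alpha}\sum_{l=1}^k(-\partial)^{\alpha_l}\big[\chi W_{\bm\alpha}W_{\bm\alpha}^{li}\big](x),
\]
extended by zero outside $B$, satisfies
\begin{align}\label{kappa}
\E[K_i(X;\bm\theta)]=\kappa c_i,\quad\kappa=\sum_{\bm\alpha}\int_B\chi W_{\bm\alpha}^2\,{\rm d}x.
\end{align}
The factor $\kappa$ does not depend on $i$, and it is positive for a rigid mixture. It therefore cancels in the estimators
\begin{align}\label{pihat}
\widehat c_i=\frac1n\sum_{j=1}^nK_i(X_j;\widehat{\bm\theta}),\qquad
\widehat\pi_i=\frac1n\sum_{j=1}^n\frac{\widehat c_i\exp\{\widehat\theta_i^\top s(X_j)\}}{\sum_{l=1}^k\widehat c_l\exp\{\widehat\theta_l^\top s(X_j)\}}.
\end{align}
None of \eqref{Ybar}--\eqref{thetahat} or \eqref{pihat} involves $M$.

\section{Asymptotic behavior of the estimators}\label{sec:asym}

For large $n$, the comparisons in Subsection \ref{sub:theta} always have the same outcome, so the delta method applies.

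\begin{theorem}\label{thm:asym}
Assume (A). At every rigid mixture, the estimators \eqref{thetahat} and \eqref{pihat}, suitably labeled, converge almost surely to $(\bm\theta,\bm\pi)$, and $\sqrt n\,(\widehat{\bm\theta}-\bm\theta,\widehat{\bm\pi}-\bm\pi)$ converges in distribution to a centered normal vector.
\end{theorem}

\begin{proof}
Let $\bm y=\E(\bm Y)$. As $\bm Y$ is bounded, the law of the iterated logarithm gives $\overline{\bm Y}-\bm y=o(n^{-1/4})$ almost surely. So, eventually, $\widehat E$ is the set $E$ of Lemma \ref{lem:elim}, and $\widehat\gamma=R_E(\overline{\bm Y})=\gamma(\bm\theta)+o(n^{-1/4})$.

For $i\ne j$, $(1,l,\ldots,l^{p-1})(\theta_i-\theta_j)$ is a nonzero polynomial in $l$ of degree less than $p$. Hence some vector $t$ in our list makes the numbers $z_i=t^\top\theta_i$ distinct, and eventually the first such vector is selected. For the polynomial $C$ of $\bm\theta$,
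\[
\partial_zC(z_i,t)=\prod_{j\ne i}(z_i-z_j)\ne0,\qquad\nabla_tC(z_i,t)=-\theta_i\prod_{j\ne i}(z_i-z_j).
\]
Simple roots depend analytically on the coefficients. Thus, eventually, $\widehat{\bm\theta}=g(\overline{\bm Y})$, where $g$ is analytic near $\bm y$ and $g(\bm y)=\bm\theta$. So $\widehat{\bm\theta}$ is strongly consistent and asymptotically linear.

Both properties pass from an estimator $\widehat\omega$ of $\omega$ to the estimator $n^{-1}\sum_j\varphi(X_j;\widehat\omega)$ of $\E[\varphi(X;\omega)]$, provided that $\varphi(\cdot;\omega)$ is bounded and $\partial_\omega\varphi$ is continuous in $\omega$ with a locally uniform integrable bound. Indeed, consistency follows from this bound, and the mean value theorem gives
\[
\frac1n\sum_j\varphi(X_j;\widehat\omega)=\frac1n\sum_j\varphi(X_j;\omega)+\E[\partial_\omega\varphi(X;\omega)](\widehat\omega-\omega)+o_p(n^{-1/2}).
\]
Apply this first to $K_i$, whose derivative is locally uniformly bounded. By \eqref{kappa}, the limit of $\widehat c_i$ is $\kappa c_i>0$. Apply it next to the ratio in \eqref{pihat}. Near $(\kappa\bm c,\bm\theta)$, its derivative is bounded by a multiple of the integrable function $1+\|s\|$, and its mean at that point is $\pi_i$. The multivariate central limit theorem finishes the proof.
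\end{proof}

\begin{remark}
The theorem is pointwise in the parameters. A uniform $\sqrt n$ rate is in general impossible for mixtures \citep{HK,HN}. We do not claim efficiency, but the estimators supply the $\sqrt n$-consistent starting value that the one-step likelihood method requires.
\end{remark}

\section{Existence of closed-form estimators}\label{sec:galois}

The estimators of \cite{VNS} are fixed formulas applied to sample averages. They are consistent when the formula is continuous at the population averages and returns the parameter there. We formalize this as follows.

\begin{definition}\label{def:formula}
A \emph{formula} is a finite sequence of steps applied to an input $\bm y\in\C^q$. Each step is
\begin{enumerate}
\item[(i)] a meromorphic function on some $\C^m$, evaluated at inputs and earlier results; or
\item[(ii)] a logarithm or a radical of an input or earlier result.
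\end{enumerate}
It is a \emph{radical formula} if it uses only rational functions and radicals. A choice of values for the steps (ii) at $\bm y$ is a \emph{branch}. The branch is \emph{regular} if each function in (i) is holomorphic at its argument and each argument in (ii) is nonzero.

Let $\bm Y=\bm Y(X_1,\ldots,X_r)$ be any fixed measurable statistic with values in $\R^q$. A formula \emph{recovers} a parameter from $\bm Y$ at a given mixture if $\E(\bm Y)$ exists and some regular branch at $\E(\bm Y)$ returns that parameter.
\end{definition}

Steps (i) include arithmetic and the exponential, trigonometric, gamma, polygamma and error functions. Taking $r>1$ allows $U$-statistics as inputs.

\begin{theorem}\label{thm:galois}
Assume (A), and let $V$ be a model as in Section \ref{sec:model}.
\begin{enumerate}
\item[(a)] Suppose that $G_V$ is solvable and almost every mixture in the model is rigid. Then one radical formula recovers $\bm\theta$ from the statistic in \eqref{Ybar} at almost every mixture. At almost every mixture, its value at $\overline{\bm Y}$, with any choice of the radicals, is strongly consistent and asymptotically normal up to relabeling. If $G_V$ is trivial, the formula is rational.
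\item[(b)] Suppose that $G_V$ is not solvable. Then, for every statistic and every formula, the mixtures at which the formula recovers $\theta_1,\ldots,\theta_k$ in some order form a null set.
\end{enumerate}
\end{theorem}

A countable union of null sets is null, so (b) also excludes any rule that chooses among countably many formulas. It does not cover formulas that are singular at $\E(\bm Y)$, or procedures in which the averaged functions depend on $n$ or on earlier estimates.

\subsection{Case $G_V$ solvable}

\begin{proof}[Proof of Theorem \ref{thm:galois}(a)]
The vector $\E(\bm Y)$ is analytic in $(\bm\pi,\bm\theta)$ on the product of the open simplex and the convex set $V\cap\Theta^k$. So each $Q_l(\E(\bm Y))$ vanishes either identically or only on a null set. By Lemma \ref{lem:elim}, a single rational map $R_E$ recovers $\gamma(\bm\theta)$ almost everywhere. It remains to pass from $\gamma(\bm\theta)$ to $\bm\theta$.

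Let $V_\C$ be the complexification of $V$, let $\mathcal K$ be its field of rational functions, and let $\mathcal K_0\subset\mathcal K$ be generated over $\C$ by the coordinates of $\gamma$. Two points have the same $\gamma$ exactly when they differ by a permutation. If $\tau\notin G_V$, then $V_\C\cap\tau^{-1}V_\C$ is empty or a proper affine subspace of $V_\C$. The general fiber of $\gamma$ on $V_\C$ is therefore one orbit of $G_V$, and $[\mathcal K:\mathcal K_0]=|G_V|$. Since $G_V$ acts faithfully on $\mathcal K$ and fixes $\mathcal K_0$, the extension is Galois with group $G_V$.

The group is solvable and $\C$ contains all roots of unity. So there are $\rho_1,\ldots,\rho_m\in\mathcal K$, integers $n_j$ with $\prod_jn_j=|G_V|$, and rational maps $S_1,\ldots,S_m,S$ such that, on $V_\C$,
\begin{align}\label{tower}
\rho_j^{n_j}=S_j(\gamma,\rho_1,\ldots,\rho_{j-1}),\qquad\bm\theta=S(\gamma,\rho_1,\ldots,\rho_m).
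\end{align}
If $G_V$ is trivial, $m=0$. Outside a proper $G_V$-invariant algebraic subset, the $\theta_i$ are distinct, the $\rho_j$ are finite and nonzero, and no denominator in \eqref{tower} vanishes. There, the $|G_V|$ points $\tau\bm\theta$ give different regular branches of \eqref{tower} at the same $\gamma$. As there are only $\prod_jn_j$ ways to choose the radicals, every branch is regular and returns a relabeling of $\bm\theta$. Compose with $R_E$, and apply the strong law and the delta method to each of the finitely many branches.
\end{proof}

\subsection{Case $G_V$ not solvable}

We prove a little more. A \emph{$\nu$-formula} may also use steps of a third kind:
\begin{enumerate}
\item[(iii)] a root of a monic polynomial of degree at most $\nu$ whose coefficients are inputs or earlier results.
\end{enumerate}
Such a step is regular when the discriminant is nonzero. Ordinary formulas correspond to $\nu=1$.

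\begin{proposition}\label{prop:inv}
Let $H$ be a subgroup of $G_V$ with no nontrivial homomorphism to an abelian group or to the symmetric group on $\nu$ letters. Let $\ell$ be a linear function of $(\bm\pi,\bm\theta)$. If a $\nu$-formula recovers $\ell$ from some statistic on a set of mixtures that is not null, then $\ell$ is $H$-invariant on the model.
\end{proposition}

\begin{proof}
\emph{Step 1: complex parameters.} Where it exists, $\E(\bm Y)$ equals
\begin{align}\label{EY}
\bm m(\bm\pi,\bm\theta)=\sum_{i_1,\ldots,i_r}\ \prod_{l=1}^r\frac{\pi_{i_l}}{M(\theta_{i_l})}\int\bm Y(x_1,\ldots,x_r)\prod_{l=1}^rh(x_l)\exp\{\theta_{i_l}^\top s(x_l)\}\,{\rm d}x_l.
\end{align}
The set of $\bm\theta\in V\cap\Theta^k$ where all these integrals converge absolutely is $G_V$-invariant, and it is convex by H\"older's inequality. It is not null, so it differs by a null set from its nonempty interior $U$ in $V$. Put
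\[
\Omega=\Big\{(\bm\pi,\bm\theta)\in\C^k\times V_\C:\ \sum_i\pi_i=1,\ \operatorname{Re}\bm\theta\in U\Big\}.
\]
This set is convex, and $G_V$ acts on it by permuting the pairs $(\pi_i,\theta_i)$. The integrals in \eqref{EY} and the $M(\theta_i)$ are Laplace transforms, so they are holomorphic on $\Omega$. We will repeatedly use the fact that a connected complex manifold stays connected when a proper analytic subset is removed. It shows that $\bm m$ is holomorphic on the connected set $\Omega'=\{\prod_iM(\theta_i)\ne0\}$. By \eqref{EY}, $\bm m$ is $G_V$-invariant.

\emph{Step 2: an identity of germs.} The tuples made of an input and the results of a regular branch form a complex submanifold of an open subset of a Euclidean space. This manifold is locally a graph over the input, so countably many holomorphic branches, each defined on a ball, cover it. One of them returns $\ell$ on a set that is not null. By analyticity, it returns $\ell$ on a real neighborhood of some $\omega_0\in\Omega'$, and hence on a complex one. Composing its steps with $\bm m$ gives holomorphic germs $F_1,\ldots,F_N$ at $\omega_0$, with $F_N=\ell$.

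\emph{Step 3: analytic continuation.} Consider the space of all germs of holomorphic maps into $\C^{q+j}$ at points of $\Omega$. Let $\mathcal X_j$ be its connected component containing $(\bm m,F_1,\ldots,F_j)$, that is, the complex manifold of all analytic continuations of this germ. A permutation $\tau\in G_V$ sends a germ $\varphi$ at $\omega$ to the germ $\varphi\circ\tau^{-1}$ at $\tau\omega$. This action permutes the components and preserves the value of a germ at its base point.

We claim that $H$ preserves every $\mathcal X_j$. For $j=0$, this follows from Step 1. Assume it for $j$, and let $\mathcal X'\subset\mathcal X_j$ be the set of germs at whose value the next step is regular. Its complement is analytic and misses the initial germ. So $\mathcal X'$ is connected, and it is $H$-invariant. Let $\mathcal E$ be the set of germs obtained by appending to a germ of $\mathcal X'$ any determination of the next step. Then $\mathcal E$ is a covering of $\mathcal X'$, and $H$ permutes its components. We check that this permutation action is trivial.
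\begin{itemize}
\item For a step (i), the covering has one sheet.
\item For a step (ii), add multiples of $2\pi{\rm i}$ to the logarithm, or multiply the radical by roots of unity. This gives an abelian group that acts transitively on each fiber, hence on the components, and commutes with $H$. A permutation that commutes with a transitive abelian permutation group belongs to it. So $H$ acts through an abelian group, and therefore trivially.
\item For a step (iii), there are at most $\nu$ components, so again $H$ acts trivially.
\end{itemize}
Thus $H$ preserves the component of $\mathcal E$ containing $(\bm m,F_1,\ldots,F_{j+1})$. This component lies in $\mathcal X_{j+1}$, and the claim follows.

By the identity theorem, the last coordinate of every germ in $\mathcal X_N$ is a germ of $\ell$. For $\tau\in H$, the image of the initial germ lies in $\mathcal X_N$ and has last coordinate $\ell\circ\tau^{-1}$. Hence $\ell\circ\tau^{-1}=\ell$.
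\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:galois}(b)]
Let $H$ be the last term of the derived series of $G_V$. It is nontrivial and has no nontrivial abelian quotient. If the set in (b) were not null, one fixed ordering would be recovered on a set that is not null. By Proposition \ref{prop:inv} with $\nu=1$, $H$ would fix every coordinate of $\bm\theta$. This is impossible, because $G_V$ acts faithfully.
\end{proof}

\begin{corollary}\label{cor:four}
Assume (A), and consider the unconstrained model. If $k\leqslant4$, a radical formula recovers $\bm\theta$ almost everywhere. If $k\geqslant5$, no $(k-1)$-formula recovers, from any statistic and on more than a null set, even one weight or one coordinate of one $\theta_i$.
\end{corollary}

\begin{proof}
The first part follows from Lemma \ref{lem:rigid} and Theorem \ref{thm:galois}(a). For $k\geqslant5$, the alternating group is simple and nonabelian, and its order exceeds $(k-1)!$. It moves every label, so Proposition \ref{prop:inv} with $\nu=k-1$ gives the second part.
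\end{proof}

For $k\geqslant5$, then, the degree $k$ of the equation solved in \eqref{thetahat} cannot be lowered.

\section{Closed-form estimators for families of Table \ref{tab}}\label{sec:explicit}

The maps $R_E$ come from elimination and may be long. In this section, we replace them by one explicit linear system for weighted and normal mixtures. We then bound the number of moments needed for a rational formula.

\paragraph{Weighted and normal mixtures.}
We treat two cases together.
\begin{itemize}
\item If $Z=T(X)$ is a mixture of $k$ densities \eqref{weighted} with a common known $\delta$, put $\varepsilon=1$, $w(z)=1+\delta z$ and $u_i(z)=z^{a_i}\exp(b_iz)$. Then $\mu_i=a_i$ and $\sigma_i=-b_i/a_i$.
\item If $Z$ is a mixture of $k$ univariate normal densities, put $\varepsilon=0$, $w=1$ and $u_i(z)=\exp(a_iz+b_iz^2/2)$. The means are $-a_i/b_i$ and the variances are $-1/b_i$.
\end{itemize}
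In both cases $Z$ has density $z^{-\varepsilon}w(z)u(z)$, where $u=\sum_ic_iu_i$ with $c_i>0$. The operator $\D=z^\varepsilon\,{\rm d}/{\rm d}z$ satisfies $\D u_i=(a_i+b_iz)u_i$. Set
\[
N=\frac{k(k+1)}2,\qquad d_l=lN+\binom l2,\qquad J_0=k-1+\sum_{l=1}^kd_l+\sum_{l=1}^{k-2}d_l,
\]
and $\overline m_r=n^{-1}\sum_jZ_j^r/w(Z_j)$. Let $\widehat A$ be the matrix with rows $j=0,\ldots,J_0$, columns $(m,l)$ with $0\leqslant m\leqslant k$ and $0\leqslant l\leqslant N-m$, and entries
\[
\widehat A_{j,(m,l)}=\begin{cases}(-1)^m(j+l)^m\,\overline m_{j+l},&\varepsilon=1,\\[0.2cm]
(-1)^m\,m!\,\binom{j+l}m\,\overline m_{j+l-m},&\varepsilon=0.\end{cases}
\]
Here $0^0=1$, and the second expression is zero when $m>j+l$. The matrix has $O(k^4)$ rows and $O(k^3)$ columns. With $\bm e$ the unit vector of the column $(k,N-k)$, compute
\[
\widehat{\bm y}=\frac{(\widehat A^\top\widehat A+n^{-1}I)^{-1}\bm e}{\bm e^\top(\widehat A^\top\widehat A+n^{-1}I)^{-1}\bm e},\qquad
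\widehat P_0(b)=\sum_{m=0}^k\widehat y_{m,N-m}\,b^m,\qquad
\widehat P_1(b)=\sum_{m=0}^k\widehat y_{m,N-m-1}\,b^m,
\]
where $\widehat y_{m,-1}=0$. The estimators $\widehat b_1,\ldots,\widehat b_k$ are the roots of $\widehat P_0$, and
\begin{align}\label{ahat}
\widehat a_i=-\frac{\widehat P_1(\widehat b_i)+\varepsilon\,\widehat b_i\widehat P_0''(\widehat b_i)/2}{\widehat P_0'(\widehat b_i)}.
\end{align}

\begin{theorem}\label{thm:explicit}
If $b_1,\ldots,b_k$ are distinct, then, after relabeling, $\widehat a_i-a_i$ and $\widehat b_i-b_i$ are $O_p(n^{-1/2})$.
\end{theorem}

\begin{proof}
For a real vector $\bm y$, let $L_{\bm y}=\sum y_{m,l}z^l\D^m$, and let $P_0,P_1$ be the associated polynomials. Induction on $m$ gives
\begin{align}\label{Dm}
\frac{\D^mu_i}{u_i}=b_i^mz^m+\Big[ma_i+\varepsilon\binom m2\Big]b_i^{m-1}z^{m-1}+\text{terms of lower degree}.
\end{align}
So $L_{\bm y}u_i=q_iu_i$, where $q_i$ is a polynomial of degree at most $N$. Its coefficients of $z^N$ and $z^{N-1}$ are
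\begin{align}\label{top}
P_0(b_i)\qquad\text{and}\qquad P_1(b_i)+a_iP_0'(b_i)+\varepsilon b_iP_0''(b_i)/2.
\end{align}
Let $A=\E(\widehat A)$. Since $b_i<0$, and $a_i>0$ when $\varepsilon=1$, integration by parts leaves no boundary terms, and
\[
(A\bm y)_j=\int z^j\,(L_{\bm y}u)(z)\,z^{-\varepsilon}\,{\rm d}z.
\]

Consider the affine space $\mathcal A=\{\bm y:A\bm y=0,\ \bm e^\top\bm y=1\}$. The determinant with rows $(\D^mu_1/u_1,\ldots,\D^mu_k/u_k,\D^m)$, $m=0,\ldots,k$, is an operator $L_{\bm y}$ that annihilates every $u_i$. By \eqref{Dm}, its coefficient $y_{k,N-k}$ is the Vandermonde determinant of the $b_i$, which is nonzero. So $\mathcal A$ contains a point $\bm y_0$.

We next show that every $\bm y\in\mathcal A$ has $q_1=\cdots=q_k=0$. Otherwise, let $f_1,\ldots,f_r$ be the nonzero terms $c_iq_iu_i$ of $L_{\bm y}u$. They are linearly independent, because the $b_i$ are distinct. The Wronskian of $f_1,\ldots,f_l$ is a nonvanishing function times a nonzero polynomial of degree at most $d_l$. \cite{KPT} prove that a sum of $r$ linearly independent analytic functions on an open interval has at most
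\[
r-1+\sum_{l\leqslant r}\zeta_l+\sum_{l\leqslant r-2}\zeta_l
\]
distinct zeros, where $\zeta_l$ is the number of distinct zeros of the $l$th Wronskian. Hence $L_{\bm y}u$ has at most $J_0$ zeros. Some polynomial of degree at most $J_0$ then has the same sign as $L_{\bm y}u$ away from these zeros, which contradicts $A\bm y=0$.

By \eqref{top}, every $\bm y\in\mathcal A$ thus has $P_0(b)=\prod_i(b-b_i)$, and \eqref{ahat} computed from $\bm y$ equals $a_i$.

Finally, $\widehat{\bm y}$ minimizes $\|\widehat A\bm y\|^2+\|\bm y\|^2/n$ subject to $\bm e^\top\bm y=1$. Since $\widehat A-A=O_p(n^{-1/2})$, comparison with $\bm y_0$ shows that the minimum is $O_p(1/n)$. Therefore $\widehat{\bm y}=O_p(1)$ and $A\widehat{\bm y}=O_p(n^{-1/2})$, so $\widehat{\bm y}$ is within $O_p(n^{-1/2})$ of $\mathcal A$. The estimators are Lipschitz functions of $\widehat{\bm y}$ near each bounded part of $\mathcal A$, because the roots $b_i$ are simple. The theorem follows.
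\end{proof}

\paragraph{Gamma and inverse Gaussian mixtures from $3k$ moments.}
In both families, the moment of order $r$ has the form $A_r(a)t^r$, with $A_0=1$. For the gamma distribution with shape $a$ and scale $t$, $A_r(a)=a(a+1)\cdots(a+r-1)$. For the inverse Gaussian distribution with mean $t$ and variance $at^2$,
\[
A_r(a)=\sum_{j=0}^{r-1}\frac{(r-1+j)!}{j!\,(r-1-j)!}\Big(\frac a2\Big)^j,\quad r\geqslant1.
\]
This Bessel polynomial satisfies $a^2A_r''+2(a+1)A_r'=r(r-1)A_r$ and $A_r(0)=1$, so its zeros are simple. In both families, then, $A_r$ is squarefree, and $\deg A_r>\deg A_j$ whenever $r\geqslant2$ and $j<r$. Also, the first two moments determine $(a,t)\in\C^2$ when $at\ne0$.

\begin{lemma}\label{lem:reduced}
A nonzero polynomial $\varphi(a,t)=\sum_r\lambda_rA_r(a)t^r$, with $\lambda_r\in\C$, vanishes together with its gradient at only finitely many points with $t\ne0$.
\end{lemma}

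\begin{proof}
A reduced plane curve has finitely many singular points. So it suffices to rule out an irreducible polynomial $g$, not a multiple of $t$, with $g^2\mid\varphi$. View $g$ and $\varphi$ as polynomials in $t$. The highest and lowest nonzero coefficients of $\varphi$ are squarefree polynomials in $a$. Hence the leading coefficient of $g$ and its term $g(a,0)$ are nonzero constants. It follows that $g$ has positive degree in $t$, and that the product of the roots of $g(a,\cdot)$ is a nonzero constant.

The degree $r$ of $\varphi$ in $t$ is then at least 2. So $\varphi(a,t)/[\lambda_rA_r(a)]\to t^r$ coefficientwise as $a\to\infty$, and all roots of $\varphi(a,\cdot)$ tend to zero. They include the roots of $g(a,\cdot)$, a contradiction.
\end{proof}

We combine this lemma with the contact locus argument of \cite{CC} and \cite{CO}.

\begin{theorem}\label{thm:3k}
For every $k\geqslant1$, a generic mixture of $k$ gamma distributions, or of $k$ inverse Gaussian distributions, is determined up to relabeling by its first $3k$ moments, even among complex parameters. Every symmetric rational function of the triples $(\pi_i,a_i,t_i)$ is a rational function of these moments.
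\end{theorem}

\begin{proof}
For $\vartheta=(a,t)$, let $v(\vartheta)=(A_r(a)t^r)_{r=0}^{3k}$. Define
\[
\Phi:\C^{3k}\to\C^{3k+1},\qquad\Phi(\bm c,\bm\vartheta)=\sum_{i=1}^kc_iv(\vartheta_i),
\]
and let $\Sigma$ be the Zariski closure of its image. The trisecant lemma \citep{CC} states that the span of $k$ general points of an irreducible nondegenerate projective variety of codimension at least $k$ meets the variety in no other point. The vectors $v(\vartheta)$ define such a surface in $\mathbb P^{3k}$, since $3k-2\geqslant k$. By this lemma and generic smoothness, there is a dense Zariski open set $O\subset\C^{3k}$, invariant under relabeling, on which:
\begin{itemize}
\item $c_ia_it_i\ne0$ for all $i$;
\item the $v(\vartheta_i)$ are linearly independent, and their span contains no other vector $v(\vartheta)$;
\item $\Sigma$ is smooth at $\Phi(\bm c,\bm\vartheta)$, and its tangent space there is the image of ${\rm d}\Phi$.
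\end{itemize}
This image is the space $\mathcal T(\bm\vartheta)$ spanned by $v$, $\partial_av$ and $\partial_tv$ at $\vartheta_1,\ldots,\vartheta_k$. It does not depend on $\bm c$.

Suppose that a general point of $O$ has the same image as a point of $O$ that is not a relabeling of it. By generic smoothness again, this second point $(\bm c',\bm\vartheta')$ can be chosen as a holomorphic function of $(\bm c,\bm\vartheta)$ on some polydisc. Fix $\bm\vartheta$ and let $\bm c$ vary. Since $\dim\mathcal T(\bm\vartheta)\leqslant3k$, a nonzero linear form $\lambda$ vanishes on $\mathcal T(\bm\vartheta)=\mathcal T(\bm\vartheta')$. So $\varphi=\lambda\circ v$ vanishes with its gradient at every $\vartheta_i'$. By Lemma \ref{lem:reduced}, $\bm\vartheta'$ takes finitely many values, and hence does not depend on $\bm c$.

The span of the $v(\vartheta_i')$ now contains $\sum_ic_iv(\vartheta_i)$ for an open set of $\bm c$, so it equals the span of the $v(\vartheta_i)$. By the first two properties of $O$, $\bm\vartheta'$ is a permutation of $\bm\vartheta$, and $\bm c'$ is the same permutation of $\bm c$. This is a contradiction.

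The general fiber of $\Phi$ in $O$ is thus one orbit. So $\dim\Sigma=3k$, and the image of the complement of $O$ has smaller dimension and misses a general point of $\Sigma$. Since $\Phi$ is linear in $\bm c$ with first coordinate $\sum_ic_i$, the general fiber is also one orbit on the slice $\sum_ic_i=1$. The moment map therefore has degree $k!$ onto its image, and the moments generate the field of symmetric rational functions.
\end{proof}

For a mixture of $k$ weighted densities \eqref{weighted}, the quantities $m_r=\E[Z^r/(1+\delta Z)]$ satisfy $m_0+\delta m_1=1$. The ratios $m_r/m_0$ are the moments of the gamma mixture with shapes $\mu_i$, rates $\mu_i\sigma_i$ and weights proportional to $\pi_i\sigma_i/(\sigma_i+\delta)$. Consequently, for every generator $T$ and almost every such mixture, $\widehat\gamma$ in \eqref{gammahat} can be replaced by one rational function of the $3k$ averages $\overline m_1,\ldots,\overline m_{3k}$. This is one average more than the number of free parameters.

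\end{document}
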